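# Partially Calibrated Multivariate Regression with Optimal Rates for Every Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce partially calibrated multivariate regression (PCMR), a convex method for high dimensional linear models with many responses and an unknown noise covariance $\Sigma$. Its loss calibrates the noisiest directions of the response space and pools the others. Like the calibrated estimator of Liu, Wang and Zhao, it is tuned without knowledge of $\Sigma$. In addition, it attains the minimax rate for each individual $\Sigma$, under joint sparsity and under low rank, and the sample size it needs does not depend on the number of responses. We prove matching lower bounds, and show that the three existing square-root losses miss the sparse rate for every deterministic tuning parameter. In the low rank model we also find the exact limit of adaptation: the optimal rate is attainable without knowing $\Sigma$ or the rank if and only if there is at least one residual degree of freedom.

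## 1. Introduction

We observe a fixed design $X\in\mathbb R^{n\times d}$ and responses
$$Y=XB^0+Z\in\mathbb R^{n\times m},$$
and wish to estimate $B^0\in\mathbb R^{d\times m}$. The rows of $Z$ are independent and centered, with an unknown covariance $\Sigma$ whose eigenvalues are $\sigma_1^2\ge\dots\ge\sigma_m^2\ge0$. Write
$$T=\operatorname{tr}\Sigma,\qquad T_r=\sigma_1^2+\dots+\sigma_r^2 .$$

Two structural assumptions are common. The first is that $B^0$ has rank at most $r$ (Rohde and Tsybakov, 2011). For i.i.d. noise entries, Bunea et al. (2011), Giraud (2011) and Bing and Wegkamp (2019) adapt to both the rank and the noise level. The second is that $B^0$ has at most $s$ nonzero rows (Lounici et al., 2011). For general $\Sigma$, Barber et al. (2017) bound the squared prediction error of the group Lasso by a multiple of $s(T+\sigma_1^2\log d)$, using a tuning parameter that depends on the spectrum of $\Sigma$.

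Extensions of the square-root Lasso (Belloni et al., 2011) avoid such dependence. They minimize a norm of $Y-XB$ plus a penalty. Calibrated multivariate regression (CMR; Liu et al., 2015) uses the sum of the column norms and allows any diagonal $\Sigma$. The multivariate square-root Lasso (van de Geer and Stucky, 2016; Massias et al., 2020; Molstad, 2022) uses the nuclear norm, which Molstad analyzes under correlated noise. Klopp (2011) and Bunea et al. (2014) use the Frobenius norm for i.i.d. noise.

The guarantees of Liu et al. (2015, Theorem 3 and its corollaries) and of Molstad (2022) have two limitations. (i) Every response is charged the largest variance $\sigma_1^2$, so the rates can be far from optimal when the noise levels differ. (ii) The sample size must grow linearly with $m$.

We remove both limitations by calibrating only a limited number of directions. For Gaussian noise and well conditioned designs, the results compare as follows, up to constants.

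| | Liu et al.; Molstad | This paper |
|---|---|---|
| Sparse: $n\Vert\widehat B-B^0\Vert_F^2$ | $s\sigma_1^2(m+\log d)$ | $s\,(T+\sigma_1^2\log(ed/s))$ |
| Sparse: required $n$ | $s(m+\log d)$ | $s\log(ed/s)$ |
| Low rank: $n\Vert\widehat B-B^0\Vert_F^2$ | $r\sigma_1^2(m+d)$ | $rT+dT_r$ |
| Low rank: required $n$ | $r(m+d)$ | $d$ |

Our procedures use none of $\Sigma$, $s$ or $r$, yet no estimator has a better rate even if it knows all three. When $\sigma_k=1/k$, for instance, the sparse rate drops from $s(m+\log d)$ to $s\log(ed/s)$, and the low rank rate drops from $r(m+d)$ to $d$.

We define the estimator in §2 and state its guarantees and the lower bounds in §3. Computation is treated in §4 and related methods in §5. Proofs are in the appendices.

**Notation:** $A_{j*}$ and $A_{*k}$ are the rows and columns of $A$, and $\psi_j(A)$ is its $j$th largest singular value. The Frobenius, spectral and nuclear norms are $\|A\|_F$, $\|A\|_2$ and $\|A\|_*$. We also use the norms $\|A\|_{1,2}=\sum_j\|A_{j*}\|_2$, $\|A\|_{2,1}=\sum_k\|A_{*k}\|_2$ and $\|A\|_{(r)}=(\sum_{j\le r}\psi_j^2(A))^{1/2}$. We set $q=\operatorname{rank}X\ge1$ and $\ell_j=\log(ed/j)$, and $P$ is the projector onto the column space of $X$. The letters $C,C_0,c'$ denote positive universal constants.

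## 2. Method

For $h\ge1$, let $\mathcal K_h=\{V\in\mathbb R^{n\times m}:\|V\|_2\le1,\ \|V\|_F^2\le h\}$. Define a norm and its dual by
$$\mathcal L_h(E)=\max_{V\in\mathcal K_h}\langle V,E\rangle,\qquad \rho_h(E)=\max\{\|E\|_2,\ \|E\|_F/\sqrt h\}.$$
Given a regularizer $\mathcal R$ and $\lambda>0$, PCMR is any solution of the convex program
$$\widehat B\in\operatorname*{argmin}_B\ \mathcal L_h(Y-XB)+\lambda\mathcal R(B).\tag{1}$$
The loss is the Frobenius norm for $h=1$ and the nuclear norm for $h\ge\min(n,m)$. We will take $h$ of order at most $\log(ed)$ for joint sparsity, and $h=q$ for low rank.

To interpret the loss, write $E=\sum_j\psi_ju_jv_j^\top$, the sum running over the positive singular values. Put $\tau=0$ if $\operatorname{rank}E\le h$. Otherwise let $\tau>0$ be the unique solution of $\sum_j\min(1,\psi_j^2/\tau^2)=h$. Define
$$U(E)=\sum_j\frac{\psi_j}{\max(\psi_j,\tau)}u_jv_j^\top,\qquad S(E)=\tau I+\sum_j(\psi_j-\tau)_+v_jv_j^\top .$$
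By construction, $U=U(E)$ lies in $\mathcal K_h$, and $S=S(E)$ satisfies
$$E=US,\qquad h\tau^2\le\|E\|_F^2,\qquad 0\preceq S\preceq\rho_h(E)I,\qquad S^2\preceq E^\top E+\tau^2I.\tag{2}$$

**Lemma 1** *For every $V\in\mathcal K_h$, we have $\langle U-V,E\rangle\ge\frac12\|(U-V)S^{1/2}\|_F^2$. Hence $U$ is a subgradient of $\mathcal L_h$ at $E$, and every subgradient $V$ satisfies $E=VS$.*

Thus $\mathcal L_h(E)=\sum_j\psi_j^2/\max(\psi_j,\tau)$ is a weighted sum of squares. At most $h$ directions are weighted by their own noise level, and the rest share the level $\tau$.

## 3. Statistical Properties

Write $\widehat\Delta=\widehat B-B^0$, $\widehat E=Y-X\widehat B$, $\widehat\Sigma=\widehat E^\top\widehat E/n$ and $\overline\Sigma=Z^\top Z/n$. The score at the truth is $U^0=U(Z)$. Its law depends on $\Sigma$. However, it always lies in $\mathcal K_h$, and $U(OZ)=OU(Z)$ for orthogonal $O$. These two facts suffice for tuning.

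The main obstacle is that $\mathcal L_h$ has no curvature in many directions. The next lemma shows that the missing curvature can be charged to the score.

**Lemma 2** *For all $Z$ and $A\neq0$, there is a matrix $M\in\mathbb R^{m\times m}$ with $\|M\|_2\le2$ such that*
$$\mathcal L_h(Z-A)-\mathcal L_h(Z)\ge\frac{\|A\|_F^2}{2(\rho_h(Z)+\|A\|_F)}-\langle U^0,AM\rangle .$$

Lemmas 1 and 2 are proved in Appendix A. On the design we impose a compatibility condition.

**Assumption 1** *There are $c>1$ and $\Gamma\ge0$ such that, for all $\Delta$,*
$$\mathcal R(B^0)-\mathcal R(B^0+\Delta)+\mathcal R(\Delta)/c\le\Gamma\|X\Delta\|_F/\sqrt n.\tag{3}$$

This follows from the assumption of Liu et al. (2015). There $\mathcal R$ is decomposable over subspaces $(\mathcal S,\mathcal N)$ with $B^0\in\mathcal S$, and
$$\|X\Delta\|_F\ge\kappa\sqrt n\|\Delta\|_F\quad\text{whenever}\quad\mathcal R(\Delta_{\mathcal N})\le\tfrac{c+1}{c-1}\mathcal R(\Delta_{\mathcal N_\perp}).\tag{4}$$
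The left side of (3) is then at most $(1+1/c)\mathcal R(\Delta_{\mathcal N_\perp})-(1-1/c)\mathcal R(\Delta_{\mathcal N})$, which is negative outside the cone in (4). So (3) holds with $\Gamma=2\Theta/\kappa$, where $\Theta=\max_{0\ne A\in\mathcal N_\perp}\mathcal R(A)/\|A\|_F$.

### 3.1 Main Result

Our main theorem is deterministic.

**Theorem 3** *Let $\mathcal R$ be a norm with $\mathcal R(BQ)=\mathcal R(B)$ for all orthogonal $Q$, and let Assumption 1 hold. Suppose that $\lambda>0$ and $\eta\ge0$ satisfy*
$$\langle U^0,X\Delta\rangle\le\frac{\lambda}{2c}\mathcal R(\Delta)+\eta\|X\Delta\|_F\quad\text{for all }\Delta,\tag{5}$$
*and put $\omega=\lambda\Gamma/\sqrt n+2\eta$. Then every solution of (1) obeys $\lambda\mathcal R(\widehat\Delta)\le2c\,\omega\|X\widehat\Delta\|_F$. If $\omega\le1/4$, then also*
$$\|X\widehat\Delta\|_F\le4\omega\,\rho_h(Z),\qquad n\|\widehat\Sigma-\overline\Sigma\|_*\le24\,\omega^2\rho_h^2(Z).$$

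See Appendix B for the proof. The gain comes from the free parameter $h$. Under joint sparsity with $h\approx\log d$, the quantity $\omega^2$ is of order $sh/n$ whatever $m$ is, while $h\rho_h^2(Z)/n$ is of order $T+h\sigma_1^2$.

For concrete rates we use the following noise model.

**Assumption 2** *The rows of $Z$ are i.i.d. $N(0,\Sigma)$, where $\Sigma\succeq0$ is arbitrary.*

### 3.2 Partially Calibrated Low Rank Multivariate Regression

Let $\operatorname{rank}B^0\le r$, with $1\le r\le\min(q,m)$. Here a direct use of Lemma 1 gives more than Theorem 3, and no restricted eigenvalue condition is needed.

**Theorem 4** *Let Assumption 2 hold and $q\le h\le n/576$. Take $\mathcal R(B)=\|XB\|_*$ and $\lambda=12\sqrt{h/n}$. With probability at least $1-3e^{-h/2}$,*
$$\max\big\{\|X\widehat\Delta\|_F^2,\ n\|\widehat\Sigma-\overline\Sigma\|_*\big\}\le C(rT+hT_r).$$

The proof is in Appendix C. The choice $h=q$ gives the rate $rT+qT_r$. If $q=d$, dividing by $\psi_d^2(X)$ bounds $\|\widehat\Delta\|_F^2$.

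With rank selection in place of (1), even the constant factor between $n$ and $q$ can be removed. Suppose that $q<n$. Let $PY=\sum_{j\le\min(q,m)}\psi_ju_jv_j^\top$ be a singular value decomposition, and put $\widetilde\Sigma=Y^\top(I-P)Y/(n-q)$. We calibrate each threshold to the noise along the neighboring singular vectors:
$$\theta_j=\frac{72q}{j}\sum_{j/2<i\le j}v_i^\top\widetilde\Sigma v_i+18\operatorname{tr}\widetilde\Sigma,\qquad\widehat r=\max\{j:\psi_j^2>\theta_j\},$$
with $\max\emptyset=0$. Set $\widetilde B=X^+\sum_{j\le\widehat r}\psi_ju_jv_j^\top$, where $X^+$ is the pseudoinverse.

**Theorem 5** *Let Assumption 2 hold. If $q<n$, then for all $\Sigma$, $r$ and $B^0$ of rank at most $r$,*
$$\mathbb E\|X(\widetilde B-B^0)\|_F^2\le C(rT+qT_r).$$
*If $q=n$, no estimator satisfies these inequalities with a constant below $nm/(n+m)$.*

The proof is in Appendix D.

### 3.3 Partially Calibrated Sparse Multivariate Regression

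Now let $B^0$ be supported on a set of $s\ge1$ rows, and assume $\|X_{*j}\|_2\le\sqrt n$ for all $j$. We first keep the design condition of Liu et al. (2015), in which $\mathcal N$ consists of the matrices that vanish on those rows.

**Corollary 6** *Let $\mathcal R=\|\cdot\|_{1,2}$ and assume (4). Take $h\ge\max(1,\log d)$ and $\lambda=7c\sqrt h$, and let $n\ge(56c)^2sh/\kappa^2$. Suppose that either (a) Assumption 2 holds, or (b) the rows of $Z$ are independent and symmetric about zero, and all $|X_{ij}|\le1$. With probability at least $1-e^{-h}$,*
$$\max\big\{n\kappa^2\|\widehat\Delta\|_F^2,\ \|X\widehat\Delta\|_F^2,\ n\|\widehat\Sigma-\overline\Sigma\|_*\big\}\le\frac{Cc^2s}{\kappa^2}\big(\operatorname{tr}\overline\Sigma+h\|\overline\Sigma\|_2\big).$$
*In case (a), the last factor can be replaced by $T+h\sigma_1^2$, at a further cost of $2e^{-n/2}$ in probability.*

The proof is in Appendix E. Case (b) requires no moments.

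To replace $\log d$ by $\ell_s$, we use a group Slope penalty (Brzyski et al., 2019). With the rows $B_{(j)*}$ sorted by decreasing norm, let
$$\mathcal R_h(B)=\sum_{j=1}^d\sqrt{h+\ell_j}\,\|B_{(j)*}\|_2,\qquad h\ge0 .$$

**Assumption 3** *There is $\kappa>0$ such that $\|X\beta\|_2\ge\kappa\sqrt n\|\beta\|_2$ for all $\beta\in\mathbb R^d$ with $\mathcal R_0(\beta)\le10\sqrt{s\ell_s}\,\|\beta\|_2$.*

Up to the numerical constant, this is the weighted restricted eigenvalue condition of Bellec et al. (2018) for a single response. It does not involve $m$. They verify it for well conditioned sub-Gaussian designs when $n\gtrsim s\ell_s$.

We choose $h$ by a comparison rule in the spirit of Lepski's method. Let $H$ be the smallest power of two with $H\ge\ell_1$, and let $\mathcal H=\{1,2,4,\dots,H\}$. For $h\in\mathcal H$, let $\widehat B_h$ solve (1) with $\mathcal R=\mathcal R_h$ and $\lambda=16$, and put $\widehat E_h=Y-X\widehat B_h$. Let $\widehat h$ be the smallest $h\in\mathcal H\setminus\{H\}$ such that
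$$\|\widehat E_h\|_2+\|\widehat E_{2h}-\widehat E_h\|_F>3\|\widehat E_1\|_F/\sqrt h,\tag{6}$$
and let $\widehat h=H$ if there is none. The rule uses none of $s$, $\kappa$ or $\Sigma$.

**Theorem 7** *Let Assumptions 2 and 3 hold and $n\ge C_0s\ell_s/\kappa^2$. With probability at least $1-3e^{-s\ell_s}$, the error $\widehat\Delta=\widehat B_{\widehat h}-B^0$ satisfies*
$$\max\big\{n\kappa^2\|\widehat\Delta\|_F^2,\ \|X\widehat\Delta\|_F^2\big\}\le\frac{Cs}{\kappa^2}\Big(T+\sigma_1^2\log\frac{ed}{s}\Big).$$

The proof is in Appendix F.

### 3.4 Lower Bounds

The rates above are optimal for each fixed $\Sigma$, with $\kappa$ treated as a constant in the sparse case.

**Theorem 8** *Let Assumption 2 hold, and let $\check B$ be any estimator, which may depend on $\Sigma$, $r$ and $s$.*

*(i) For any $X$ and $1\le r\le\min(q,m)$, there is $B^0$ of rank at most $r$ such that $\|X(\check B-B^0)\|_F^2\ge c'(rT+qT_r)$ with probability at least $1/7$.*

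*(ii) For any $X$ with $\max_j\|X_{*j}\|_2\le\sqrt n$ and $1\le s\le d$, there is $B^0$ with at most $s$ nonzero rows such that $n\|\check B-B^0\|_F^2\ge c's(T+\sigma_1^2\ell_s)$ with probability at least $1/7$.*

A sharper analysis of the earlier estimators could not give the sparse rate, however large $n$ is.

**Proposition 9** *Let $m=d$, $n\ge2d$ and $X^\top X=nI$. Let $\widehat B$ minimize $\mathcal L(Y-XB)+\lambda\|B\|_{1,2}$, where $\lambda>0$ is deterministic. Put $g_d=d/\log d$ if $\mathcal L$ is $\|\cdot\|_{2,1}$ or $\|\cdot\|_*$, and $g_d=\log d$ if $\mathcal L=\|\cdot\|_F$. There are a diagonal $\Sigma\neq0$ and a matrix $B^0$ with at most one nonzero row such that, under Assumption 2,*
$$n\|\widehat B-B^0\|_F^2\ge c'g_d\,(T+\sigma_1^2\log d)$$
*with probability tending to one as $d\to\infty$.*

These two results are proved in Appendices G and H.

## 4. Computational Algorithm

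The smoothing scheme of Nesterov (2005), which Liu et al. (2015) apply to CMR, carries over to (1). For $\mu>0$, put
$$\mathcal L_h^\mu(E)=\max_{V\in\mathcal K_h}\big\{\langle V,E\rangle-\tfrac\mu2\|V\|_F^2\big\}.$$
Then $0\le\mathcal L_h-\mathcal L_h^\mu\le\mu h/2$. The maximizer $U^\mu(E)$ is given by the formula for $U(E)$ with $\tau$ replaced by $\max(\tau,\mu)$, so it costs one singular value decomposition.

The gradient of $B\mapsto\mathcal L_h^\mu(Y-XB)$ is $-X^\top U^\mu(Y-XB)$, with Lipschitz constant $\|X\|_2^2/\mu$. For $\mu=\epsilon/h$, the accelerated proximal gradient method (Beck and Teboulle, 2009) reaches accuracy $\epsilon$ in $O(\sqrt h\|X\|_2D_0/\epsilon)$ steps, where $D_0$ is the initial distance to a minimizer of the smoothed objective. The proximal steps are those of the group Lasso, group Slope and the nuclear norm. For Theorem 4, one first replaces $X$ by an orthonormal basis of its column space.

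## 5. Discussion and Conclusion

The analysis of CMR is one endpoint of ours. Replace $\|V\|_2\le1$ in $\mathcal K_h$ by $\max_k\|V_{*k}\|_2\le1$, singular values by column norms, and the $v_j$ by coordinate vectors. Then $S$ and $M$ are diagonal, and the prediction bound of Theorem 3 holds by the same proof for every norm invariant under sign changes of the columns. At $h=m$ the loss is $\|\cdot\|_{2,1}$, and we recover the prediction bound of Liu et al. (2015, Theorem 3) up to constants.

The norm $\mathcal L_h$ itself is classical. By duality,
$$\mathcal L_h(E)=\min_L\{\|L\|_*+\sqrt h\,\|E-L\|_F\}.$$
This is Peetre's $K$-functional, or Huber's criterion with a concomitant scale (see Owen, 2007) applied to singular values. Beyhum and Gautier (2019) minimize this expression to remove a low rank nuisance from panel data. Here $h$ is instead matched to the complexity of the regularizer, and Lemma 2 makes conditions on a low rank component unnecessary. The same lemma avoids the nonstandard eigenvalue condition of Molstad (2022), from whom we borrow the use of rotation invariance to control the score. For a single response, Theorem 7 reduces to the square-root Slope rate of Derumigny (2018).

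Our results are theoretical, and the constants are conservative. The optimality statements concern unweighted Frobenius errors under Gaussian noise. We make no such claim for errors standardized by the unknown noise levels.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Expanding the square and using $E=US$,
$$2\langle U-V,E\rangle-\|(U-V)S^{1/2}\|_F^2=\tau(\|U\|_F^2-\|V\|_F^2)+\sum_j(\psi_j-\tau)_+(\|Uv_j\|_2^2-\|Vv_j\|_2^2).$$
Each term is nonnegative, because $\|U\|_F^2=h$ if $\tau>0$, and $\|Uv_j\|_2=1$ if $\psi_j>\tau$. The subgradients at $E$ are the maximizers of $\langle V,E\rangle$ over $\mathcal K_h$. So $U$ is one, and any other satisfies $(U-V)S=0$. ∎

**Proof of Lemma 2.** Write $Z=U^0S^0$ and $Z-A=U^1S^1$ as in (2), and put $b=\rho_h(Z)+\|A\|_F$. Since $\rho_h(A)\le\|A\|_F$, both $S^0$ and $S^1$ lie between $0$ and $bI$. By Lemma 1 at $Z-A$,
$$\mathcal L_h(Z-A)-\mathcal L_h(Z)+\langle U^0,A\rangle=\langle U^1-U^0,Z-A\rangle\ge\frac{\|(U^0-U^1)S^1\|_F^2}{2b}.$$
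Moreover $(U^0-U^1)S^1=A-U^0(S^0-S^1)$, whose squared norm is at least $\|A\|_F^2-2\langle U^0,A(S^0-S^1)\rangle$. Take $M=I+(S^0-S^1)/b$, which lies between $0$ and $2I$. ∎

## Appendix B. Proof of Theorem 3

Put $A=X\widehat\Delta$ and $a=\frac\lambda{2c}\mathcal R(\widehat\Delta)+\eta\|A\|_F$. Every contraction is a convex combination of orthogonal matrices, so $\mathcal R(\widehat\Delta M)\le\|M\|_2\mathcal R(\widehat\Delta)$. Hence (5) gives
$$\langle U^0,AM\rangle\le a\|M\|_2\quad\text{for all }M\in\mathbb R^{m\times m}.\tag{7}$$
Optimality and (3) give
$$\mathcal L_h(Z-A)-\mathcal L_h(Z)\le\lambda\big(\mathcal R(B^0)-\mathcal R(\widehat B)\big)\le\omega\|A\|_F-2a.\tag{8}$$
By convexity and (7), the left side is at least $-a$. Thus $a\le\omega\|A\|_F$, which proves the first claim.

The other claims are trivial if $A=0$. Otherwise Lemma 2, (7) and (8) yield
$$\frac{\|A\|_F^2}{2(\rho_h(Z)+\|A\|_F)}-2a\le\omega\|A\|_F-2a .$$
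So $\|A\|_F\le2\omega(\rho_h(Z)+\|A\|_F)$, and $\omega\le1/4$ gives $\|A\|_F\le4\omega\rho_h(Z)$.

Finally, by (2) and (7),
$$\|A^\top Z\|_*=\max_{\|M\|_2\le1}\langle U^0,AM\,S(Z)\rangle\le a\rho_h(Z)\le4\omega^2\rho_h^2(Z).$$
The last claim follows from
$$n\|\widehat\Sigma-\overline\Sigma\|_*\le\|A\|_F^2+2\|A^\top Z\|_*.\tag{9}$$
∎

## Appendix C. Proof of Theorem 4

We use two standard facts about a matrix $G$ with i.i.d. $N(0,1)$ entries.

- Gaussian concentration: an $L$-Lipschitz function $f$ satisfies $\mathbb Ee^{t(f(G)-\mathbb Ef(G))}\le e^{t^2L^2/2}$ and $\operatorname{Var}f(G)\le L^2$.
- The Chevet–Gordon inequality: $\mathbb E\|AGB\|_2\le\|A\|_F\|B\|_2+\|A\|_2\|B\|_F$.

They yield the next two lemmas, proved in Appendix I.

**Lemma 10** *Let Assumption 2 hold, let $f$ be convex and 1-Lipschitz in the Frobenius norm, and let $G$ be $n\times n$. With probability at least $1-e^{-t}$,*
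$$f(U^0)\le\sup_{V\in\mathcal K_h}\mathbb Ef(2GV/\sqrt n)+\sqrt{8t/n}.$$

**Lemma 11** *Let $W$ have $k$ i.i.d. $N(0,\Sigma)$ rows, and let $1\le r\le m$. Then $\mathbb E\|W\|_{(r)}^4\le C(kT_r+rT)^2$. With probability at least $1-2e^{-k/2}$, we have $\|W\|_F^2\le4kT$ and $\|W\|_{(r)}^2\le18kT_r+2rT$.*

**Proof of Theorem 4.** For $V\in\mathcal K_h$ we have $\mathbb E\|PGV\|_2\le2\sqrt h$. By Lemma 10 with $t=h/2$, the event $\|PU^0\|_2\le\lambda/2$ has probability at least $1-e^{-h/2}$. We work on this event, and put $A=X\widehat\Delta$ and $F=XB^0$.

*Reduction to $r$ singular values.* Optimality and convexity give $\|F+A\|_*-\|F\|_*\le\|A\|_*/2$. Mirsky's inequality $\|F+A\|_*\ge\sum_j|\psi_j(F)-\psi_j(A)|$ then gives $\sum_{j>r}\psi_j(A)\le3\sum_{j\le r}\psi_j(A)$. Since singular values are nonincreasing,
$$\|A\|_F^2\le4\|A\|_{(r)}^2,\qquad\|A^\top Z\|_*\le\sum_j\psi_j(A)\psi_j(PZ)\le4\|A\|_{(r)}\|PZ\|_{(r)}.\tag{10}$$

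*The projected residual.* The optimality conditions provide a subgradient $V$ of $\mathcal L_h$ at $\widehat E$ with $\|PV\|_2\le\lambda$. Let $D=P\widehat E$, and let $\widehat\tau$ and $\widehat S$ be associated with $\widehat E$. Lemma 1 gives $D=PV\widehat S$. Since $(I-P)\widehat E=(I-P)Z$, (2) implies
$$D^\top D\preceq\lambda^2\widehat S^2\preceq\lambda^2(D^\top D+Z^\top Z+\widehat\tau^2I).$$
As $\lambda\le1/2$, it follows that $\psi_j^2(D)\le\frac43\lambda^2(\psi_j^2(Z)+\widehat\tau^2)$ for all $j$. Because $\operatorname{rank}D\le q\le h$,
$$h\widehat\tau^2\le\|\widehat E\|_F^2\le\|Z\|_F^2+\|D\|_F^2\le\tfrac43\|Z\|_F^2+\tfrac13h\widehat\tau^2 .$$
Thus $h\widehat\tau^2\le2\|Z\|_F^2$. With $Q=\|Z\|_{(r)}^2+2r\|Z\|_F^2/h$, we obtain $\|D\|_{(r)}^2\le\frac43\lambda^2Q$.

*Conclusion.* Likewise $PZ=PU^0S(Z)$ gives $\|PZ\|_{(r)}^2\le\lambda^2Q/4$. Since $A=PZ-D$, (9) and (10) bound both quantities in the theorem by $C\lambda^2Q$. By Lemma 11, $\lambda^2Q\le144(18hT_r+10rT)$ except with probability $2e^{-n/2}$. ∎

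## Appendix D. Proof of Theorem 5

Let $F=XB^0$ and $N=n-q\ge1$. The matrix $N\widetilde\Sigma$ is Wishart with $N$ degrees of freedom and is independent of $PY$. For nonnegative weights $a_i$, not all zero, and independent $\chi_1^2$ variables $\xi_i$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P\Big(\sum a_i\xi_i<\tfrac12\sum a_i\Big)\le\exp\Big(-\frac{\sum a_i}{16\max a_i}\Big).\tag{11}$$

*The selected rank is small.* Fix $j$ with $8r\le j\le\min(q,m)$. Put $p=\lfloor j/8\rfloor\ge j/16$ and $T'=T-T_p$. Let $\Pi$ project onto the orthogonal complement of the $p$ leading eigenvectors of $\Sigma$. The space
$$\mathcal V=\{v\in\operatorname{span}(v_i:j/2<i\le j):\ Fv=0,\ \Pi v=v\}$$
is a function of $PY$ and has dimension at least $j/2-r-p\ge j/4$. Let $\nu$ be the minimum of $v^\top\Sigma v$ over unit vectors in $\mathcal V$. We establish three bounds.

(a) Except with probability $e^{-q/2}$, we have $\psi_j^2\le9(q\nu+T')$. Indeed, $\psi_j\le\|PYv\|_2=\|PZ\Pi v\|_2$ for unit $v\in\mathcal V$. If $T'=0$, then $Z\Pi=0$ and we are done. Otherwise put $\Omega=q\Pi\Sigma+T'I$. The matrix $PZ\Pi\Omega^{-1/2}$ has the law of $PGM$ with $M=(\Pi\Sigma)^{1/2}\Omega^{-1/2}$. Here $\|M\|_2\le q^{-1/2}$ and $\|M\|_F\le1$. So its spectral norm has mean at most $2$, and exceeds $3$ with probability at most $e^{-q/2}$. Outside that event, $\|PZ\Pi v\|_2^2\le9v^\top\Omega v$ for all $v$.

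(b) Except with probability $e^{-j/64}$, we have $\sum_{j/2<i\le j}v_i^\top\widetilde\Sigma v_i\ge\nu j/8$. The sum is at least the trace of $\widetilde\Sigma$ on $\mathcal V$. Given $PY$, this trace stochastically dominates $\nu\chi^2_{N\dim\mathcal V}/N$, so (11) applies.

(c) Except with probability $e^{-p/16}$, we have $\operatorname{tr}\widetilde\Sigma\ge T'/2$. This is trivial if $\sigma_p=0$. Otherwise apply (11) with the weights $\min(\sigma_k^2,\sigma_p^2)$, each repeated $N$ times.

Together these imply $\psi_j^2\le\theta_j$. Hence $\mathbb P(\widehat r=j)\le3e^{-j/256}$ for $j\ge8r$, and $\mathbb E\widehat r^2\le Cr^2$.

*The risk.* Let $F_j=\sum_{i\le j}\psi_iu_iv_i^\top$. For $j\ge r$ we have $\|PY-F_j\|_F\le\|PZ\|_F$, so
$$\|F_j-F\|_F^2\le2\langle PZ,F_j-F\rangle\le2\|PZ\|_{(2j)}\|F_j-F\|_F.$$
Therefore $\|F_j-F\|_F^2\le8(j/r)\|PZ\|_{(r)}^2$. If $\widehat r<r$, then $\|F_{\widehat r}-F_r\|_F^2\le\sum_{j\le r}\theta_j$. In all cases,
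$$\|F_{\widehat r}-F\|_F^2\le16(1+\widehat r/r)\|PZ\|_{(r)}^2+2\sum_{j\le r}\theta_j .$$
By the Cauchy–Schwarz inequality and Lemma 11 with $k=q$, the first term has mean at most $C(qT_r+rT)$. For the second, use $\sum_{i\le j<2i}1/j\le1$, independence, and Ky Fan's inequality $\sum_{i\le r}v_i^\top\Sigma v_i\le T_r$. These give $\mathbb E\sum_{j\le r}\theta_j\le72qT_r+18rT$.

*The case $q=n$.* Suppose that an estimator $\check B$ satisfies the inequalities with a finite constant $K$. Take $\Sigma=\epsilon^2I$ and $r=\min(n,m)$, and draw $XB^0$ with i.i.d. $N(0,1-\epsilon^2)$ entries. Then $Y$ is standard Gaussian, and
$$(\mathbb E\|X\check B-Y\|_F^2)^{1/2}\le\epsilon\sqrt{nm}\,(\sqrt{2K}+1).$$
The left side does not depend on $\epsilon$, so $X\check B=Y$ almost surely. The same law of $Y$ arises from $B^0=0$ and $\Sigma=I$. Taking $r=1$ there gives $nm\le K(m+n)$. ∎

## Appendix E. Proof of Corollary 6

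We need one more lemma, also proved in Appendix I.

**Lemma 12** *Let $V\in\mathcal K_h$, and let $\xi\in\mathbb R^n$ satisfy $\mathbb Ee^{a^\top\xi}\le e^{\|a\|_2^2/2}$ for all $a$. Then $\mathbb E\exp(\|V^\top\xi\|_2^2/4)\le e^{h/2}$.*

**Proof of Corollary 6.** Let $O$ be independent of $Z$. Take it Haar orthogonal in case (a), and diagonal with independent random signs in case (b). In both cases $U^0$ has the law of $OU^0$.

The vector $\xi=O^\top X_{*j}$ meets the condition of Lemma 12. In case (a) it is uniform on a sphere of radius at most $\sqrt n$, so the even moments of its marginals are at most the Gaussian ones. In case (b), use $\cosh x\le e^{x^2/2}$.

Markov's inequality and a union bound now give $\max_j\|X_{*j}^\top U^0\|_2^2\le10h$, except with probability $de^{-2h}\le e^{-h}$. On this event (5) holds with $\eta=0$. Theorem 3 applies with $\Gamma=2\sqrt s/\kappa$ and $\omega=14c\sqrt{sh/n}/\kappa\le1/4$. Since $h\rho_h^2(Z)=n\max\{\operatorname{tr}\overline\Sigma,h\|\overline\Sigma\|_2\}$, this bounds the prediction and covariance errors.

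Optimality, convexity and (5) also give $\mathcal R(B^0)-\mathcal R(\widehat B)+\mathcal R(\widehat\Delta)/(2c)\ge0$. So the left side of (3) is nonnegative at $\widehat\Delta$, which therefore lies in the cone of (4). This gives $n\kappa^2\|\widehat\Delta\|_F^2\le\|X\widehat\Delta\|_F^2$.

The column normalization forces $\kappa\le1$, hence $h\le n$. The last assertion now follows from Lemma 11 with $r=1$. ∎

## Appendix F. Proof of Theorem 7

Put $w_j=\sqrt{h+\ell_j}$ and $\Lambda_h=\sqrt{s(h+\ell_s)}$. From $J!\ge(J/e)^J$ we get $\sum_{j\le J}\ell_j\le2J\ell_J$, and so $\sum_{j\le s}w_j^2\le2\Lambda_h^2$. Taking $\beta$ to be a coordinate vector in Assumption 3 shows that $\kappa\le1$.

**Step 1: From one response to many.** This step is a sorted-norm analogue of Barber et al. (2017, Theorem 3). By Assumption 3, every $\beta$ satisfies
$$\|\beta\|_2\le\frac{\|X\beta\|_2}{\kappa\sqrt n}+\frac{\mathcal R_0(\beta)}{10\Lambda_0}.\tag{12}$$
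Fix $\Delta$, with sorted row norms $\delta_1\ge\dots\ge\delta_d\ge\delta_{d+1}=0$, and let $\beta=\Delta z$ with $z\sim N(0,I_m)$. Up to the order of its coordinates,
$$\beta=\sum_J(\delta_J-\delta_{J+1})\gamma^{J},\qquad\gamma^J=(\gamma_1,\dots,\gamma_J,0,\dots,0)^\top,$$
where the $\gamma_j$ are possibly dependent $N(0,1)$ variables. By the Cauchy–Schwarz inequality,
$$\mathbb E\mathcal R_0(\gamma^J)^2\le2J^2\ell_J\le2\Big(\sum_{j\le J}\sqrt{\ell_j}\Big)^2 .$$
Minkowski's inequality then gives $(\mathbb E\mathcal R_0(\beta)^2)^{1/2}\le\sqrt2\,\mathcal R_0(\Delta)$.

Since $\ell_j/\ell_s\le(h+\ell_j)/(h+\ell_s)$ for $j>s$, we also have $\mathcal R_0(\Delta)/\Lambda_0\le\sqrt2\|\Delta\|_F+\mathcal R_h(\Delta)/\Lambda_h$. Taking $L^2$ norms in (12) and rearranging,
$$\|\Delta\|_F\le\frac{5\|X\Delta\|_F}{4\kappa\sqrt n}+\frac{\mathcal R_h(\Delta)}{4\sqrt2\,\Lambda_h}.\tag{13}$$

**Step 2: Assumption 1.** List the $s$ supporting rows by decreasing $\|B^0_{j*}\|_2$, followed by the other rows by decreasing $\|\Delta_{j*}\|_2$. For $j>s$, the $j$th listed row of $\Delta$ has norm at least $\delta_j$. Assigning the weights in this order bounds $\mathcal R_h(B^0+\Delta)$ from below. Therefore, as in Bellec et al. (2018),
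$$\mathcal R_h(B^0)-\mathcal R_h(B^0+\Delta)\le\sum_{j\le s}w_j\delta_j-\sum_{j>s}w_j\delta_j\le2\sqrt2\Lambda_h\|\Delta\|_F-\mathcal R_h(\Delta).$$
With (13), this proves (3) for $c=2$ and $\Gamma=4\Lambda_h/\kappa$.

**Step 3: The score.** We adapt the concentration argument of Bellec et al. (2018). The function
$$f(U)=\sup\{\langle U,X\Delta\rangle-4\mathcal R_h(\Delta):\|X\Delta\|_F\le1\}$$
is convex, nonnegative and 1-Lipschitz. Fix $V\in\mathcal K_h$ and put $\zeta_j=\|X_{*j}^\top GV\|_2/\sqrt n$.

By Lemma 12 and Markov's inequality, $\sum_je^{\zeta_j^2/4}\le2de^{h/2}$ with probability at least $1/2$. On that event the $j$th largest value obeys $\zeta_{(j)}^2\le2h+4\log(2d/j)\le4w_j^2$ for every $j$. The rearrangement inequality then gives $f(2GV/\sqrt n)=0$. This random variable has variance at most $4/n$, so its mean is at most $\sqrt{8/n}$.

By Lemma 10 with $t=\Lambda_h^2$ and homogeneity, (5) holds with $\eta=8\Lambda_h/(\kappa\sqrt n)$ except with probability $e^{-\Lambda_h^2}$. Summed over $h\in\mathcal H$, these probabilities total at most $e^{-s\ell_s}$. We work on the complementary event.

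Theorem 3 now applies to every $h\in\mathcal H$, with $\omega_h=80\Lambda_h/(\kappa\sqrt n)$. Write $e_h=\|X(\widehat B_h-B^0)\|_F=\|\widehat E_h-Z\|_F$. The first claim of Theorem 3 and (13) give
$$\kappa\sqrt n\,\|\widehat B_h-B^0\|_F\le5e_h\quad\text{for all }h\in\mathcal H .$$
It remains to bound $e_{\widehat h}$.

**Step 4: The selection rule.** Write $\rho_h=\rho_h(Z)$, so that $\rho_1=\|Z\|_F$. Take $C_0=2\cdot1280^2$, and let $\bar h\ge1$ be the largest power of two not exceeding $n\kappa^2/(C_0s)$. Then
$$\bar h\ge n\kappa^2/(2C_0s)\ge\ell_s/2 .\tag{14}$$
For $h\in\mathcal H$ with $h\le\bar h$, we have $\omega_h\le1/16$ and so $e_h\le4\omega_h\rho_h\le\rho_h/4$. In particular $\frac34\rho_1\le\|\widehat E_1\|_F\le\frac54\rho_1$. Put $g=\min(\widehat h,\bar h)$. We claim that
$$g\rho_g^2\le50\rho_1^2,\qquad\ell_s\rho_g^2\le100\rho_1^2+\ell_s\|Z\|_2^2.\tag{15}$$

The first inequality is trivial if $g=1$. Otherwise (6) fails at $h=g/2$, so $\|Z\|_2\le\frac{15}4\rho_1/\sqrt h+\rho_h/4$. This forces $\rho_h\le5\rho_1/\sqrt h$, and $\rho_g\le\rho_h$ gives the inequality.

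If $g\in\{\bar h,H\}$, then $\ell_s\le2g$ and the second inequality follows from the first. Otherwise (6) holds at $g$, and $2g\le\min(\bar h,H)$. Hence
$$\tfrac94\rho_1/\sqrt g<\|Z\|_2+2e_g+e_{2g}\le\tfrac74\rho_g .$$
So $\rho_g>\rho_1/\sqrt g$, which means that $\rho_g=\|Z\|_2$. This proves (15).

If $\widehat h>g$, then $g=\bar h$ and (6) fails for $\bar h\le h<\widehat h$. Summing the increments over these dyadic values gives $e_{\widehat h}\le e_g+13\rho_1/\sqrt{\bar h}$. This also holds trivially if $\widehat h=g$. Combining it with $e_g\le4\omega_g\rho_g$, (14) and (15),
$$e_{\widehat h}^2\le\frac{Cs}{n\kappa^2}\big(\|Z\|_F^2+\ell_s\|Z\|_2^2\big).$$
Lemma 11 with $r=1$ and the inequality $s\ell_s\le n/2$ finish the proof. ∎

## Appendix G. Proof of Theorem 8

We use the methods of Assouad and Fano. Rotating the responses, we may take $\Sigma$ diagonal, and we may assume $\Sigma\ne0$. We use the following fact twice: a variable in $[0,b]$ with mean at least $b/4$ is at least $b/8$ with probability at least $1/7$.

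*A hypercube.* Suppose that $\max_j\|X_{*j}\|_2\le\sqrt n$, and let $\mathcal I$ be a set of entries $(j,k)$. Draw $B^0_{jk}=\pm\sigma_k/(2\sqrt n)$ with independent signs on $\mathcal I$, and set the other entries to zero. Entries with $\sigma_k=0$ play no role.

Changing one sign changes the law of $Y$ by at most $1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. So $\check B$ gets each sign wrong with probability at least $1/4$, and each mistake costs at least $\sigma_k^2/(4n)$. With probability at least $1/7$ under the prior, and therefore for some $B^0$,
$$n\|\check B-B^0\|_F^2\ge\frac1{32}\sum_{(j,k)\in\mathcal I}\sigma_k^2.\tag{16}$$

*Part (i).* Choose $\bar X\in\mathbb R^{n\times q}$ with the same column space as $X$ and $\bar X^\top\bar X=nI$. Every $\bar X\bar B$ equals $XB$ for some $B$ of the same rank as $\bar B$. The prediction loss is $n$ times the estimation loss for $\bar B$. Apply (16) to $\bar X$ with $\mathcal I$ the first $r$ rows, which gives $rT/32$, or the first $r$ columns, which gives $qT_r/32$. Take the larger bound.

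*Part (ii).* Taking $\mathcal I$ to be the first $s$ rows gives $sT/32$. This suffices if $K=\lfloor d/s\rfloor\le3$, since then $\ell_s\le3$.

If $K\ge4$, then $\ell_s\le2\log K$. Form $s$ disjoint blocks of $K$ rows. In each block, independently, put the value $a$ in the first column of a uniformly chosen row, where $a^2=\sigma_1^2\log K/(2n)$. Given the other blocks, each of the $K$ laws of $Y$ is within divergence $\frac14\log K$ of the law with this block empty. By Fano's inequality, nearest point decoding of the block fails with probability at least $1-\frac14-\frac{\log2}{\log K}\ge\frac14$. Each failure costs at least $a^2/2$. Thus $n\|\check B-B^0\|_F^2\ge s\sigma_1^2\log K/32$ with probability at least $1/7$. Again take the larger bound. ∎

## Appendix H. Proof of Proposition 9

All probabilistic statements below hold with probability tending to one, uniformly in $n$ and $\lambda$. Let $J=\operatorname{diag}(1,0,\dots,0)$.

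By the optimality conditions, there is a subgradient $V$ of $\mathcal L$ at $\widehat E$ with $\|X_{*j}^\top V\|_2\le\lambda$ for all $j$, and equality holds if $\widehat B_{j*}\ne0$. Moreover $\widehat B=DX^\top V$ for a nonnegative diagonal matrix $D$. We have $\widehat E=VS$, where $S$ equals $\operatorname{diag}(\|\widehat E_{*k}\|_2)$, $(\widehat E^\top\widehat E)^{1/2}$ or $\|\widehat E\|_FI$ for the $L_{2,1}$, nuclear or Frobenius loss. Hence
$$n\widehat\Delta_{j*}=X_{*j}^\top Z-X_{*j}^\top VS.\tag{17}$$
Put $\lambda_0=\sqrt d/8$ for the first two losses and $\lambda_0=\sqrt{\log d}/4$ for the third.

*The case $\lambda\le\lambda_0$.* Take $B^0=0$. For the first two losses, take $\Sigma=I$. If $S\neq0$, it has a leading unit eigenvector $v$ with $\|Vv\|_2=1$. Then $Zv=(\|S\|_2I+XDX^\top)Vv$, so $\|S\|_2\le\|Z\|_2\le2\sqrt n$. Also $\min_j\|X_{*j}^\top Z\|_2\ge\sqrt{nd}/2$. By (17), $n\|\widehat\Delta\|_F^2\ge d^2/16$.

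For the Frobenius loss, take $\Sigma=J$. Comparison with $B=0$ gives $\|S\|_2\le\|Z\|_F\le2\sqrt n$. The variables $\|X_{*j}^\top Z\|_2/\sqrt n$ are independent copies of $|N(0,1)|$, and at least $d^{1/3}$ of them exceed $\sqrt{\log d}$. By (17), $n\|\widehat\Delta\|_F^2\ge d^{1/3}(\log d)/4$.

*The case $\lambda>\lambda_0$.* Take $B^0=dJ$. Take $\Sigma=J$ for the first two losses and $\Sigma=I$ for the third.

When $\Sigma=J$, only the first column of $Y$ is nonzero. The same is true of every minimizer, since zeroing the other columns lowers the penalty without raising the loss. The three losses agree on such matrices, so in all cases $\widehat B$ is a minimizer for the Frobenius loss.

If $\widehat B_{1*}=0$, then $\|\widehat\Delta\|_F^2\ge d^2$, which suffices. Otherwise (17) gives
$$n\|\widehat\Delta_{1*}\|_2\ge\lambda\|(I-P)Z\|_F-\|X_{*1}^\top Z\|_2\ge\lambda\sqrt{nT}/4 .$$
Here we used $\|(I-P)Z\|_F^2\ge nT/4$, and Markov's inequality with $\mathbb E\|X_{*1}^\top Z\|_2^2=nT$ and $\lambda_0\to\infty$. So $n\|\widehat\Delta\|_F^2\ge\lambda_0^2T/16$. This equals $d/1024$ for the first two losses and $d(\log d)/256$ for the third.

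Each of these bounds is at least $c'g_d(T+\sigma_1^2\log d)$ for the chosen $\Sigma$. ∎

## Appendix I. Proofs of Lemmas 10–12

**Proof of Lemma 10.** Let $O$ be Haar orthogonal and independent of $Z$. Then $U^0$ has the law of $OU^0$, so it suffices to treat $f(OV)$ for fixed $V\in\mathcal K_h$.

We use the classical comparison of Haar and Gaussian matrices (see Tropp, 2012). In the polar decomposition $G=O(G^\top G)^{1/2}$ the factors are independent, and $\mathbb E[G\mid O]=a_nO$ with $a_n=\mathbb E\|G\|_*/n$. By Hölder's inequality,
$$\mathbb E\|G\|_*\ge\frac{(\mathbb E\|G\|_F^2)^{3/2}}{(\mathbb E\|G^\top G\|_F^2)^{1/2}}=\frac{n^2}{\sqrt{2n+1}},$$
so $a_n\ge\sqrt n/2$.

For convex $\Phi$, Jensen's inequality gives $\mathbb E\Phi(O)\le\mathbb E\Phi(G/a_n)$. This is at most $\mathbb E\Phi(2G/\sqrt n)$, because $x\mapsto\mathbb E\Phi(xG)$ is even and convex. Take $\Phi(O)=e^{uf(OV)}$ with $u>0$. The map $G\mapsto f(2GV/\sqrt n)$ is $2/\sqrt n$-Lipschitz, so
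$$\mathbb Ee^{uf(OV)}\le\exp\big(u\,\mathbb Ef(2GV/\sqrt n)+2u^2/n\big).$$
Chernoff's bound completes the proof. ∎

**Proof of Lemma 11.** Split $W=W'+W''$ along the $r$ leading eigenvectors of $\Sigma$ and their complement, and set $\sigma_{m+1}=0$. Then
$$\mathbb E\|W\|_{(r)}\le\mathbb E\|W'\|_F+\sqrt r\,\mathbb E\|W''\|_2\le\sqrt{kT_r}+\sqrt r\,(\sigma_{r+1}\sqrt k+\sqrt T)\le2\sqrt{kT_r}+\sqrt{rT}.$$
Also $\mathbb E\|W\|_F\le\sqrt{kT}$. Both norms are $\sigma_1$-Lipschitz functions of a standard Gaussian matrix. Concentration gives the moment bound, and shows that each norm exceeds its mean by more than $\sigma_1\sqrt k$ with probability at most $e^{-k/2}$. ∎

**Proof of Lemma 12.** We use the standard Gaussian linearization. Let $z\sim N(0,I_m)$ be independent of $\xi$. Then
$$\mathbb Ee^{\|V^\top\xi\|_2^2/4}=\mathbb Ee^{\xi^\top Vz/\sqrt2}\le\mathbb Ee^{\|Vz\|_2^2/4}=\prod_j\big(1-\psi_j^2(V)/2\big)^{-1/2}\le e^{h/2},$$
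since $-\log(1-x)\le2x$ on $[0,1/2]$. ∎
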